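# Beyond the Global Anticipatory Gap: Tight Guarantees for Randomized Online Anticipatory Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mercier and Van Hentenryck bounded the expected loss of the online anticipatory algorithm by the global anticipatory gap ($GAG$) plus a sampling error. This paper improves both terms, for arbitrarily dependent inputs. It introduces the *net anticipatory gap* $NAG_\theta$, for $\theta\in[0,1]$, which never exceeds the $GAG$ and can stay bounded while the $GAG$ grows linearly with the number of stages. With $n$ decisions per stage, a randomized variant of the algorithm, using at most twice as many optimizations, loses at most $(1+(n-1)\theta)\,NAG_\theta$ plus an explicit sampling error. No algorithm making subexponentially many calls to the offline solver achieves a smaller factor. At $\theta=0$, which is the original algorithm, the sampling error has the optimal order. The new guarantee is also stable: an error in the input distribution is not amplified by the number of stages.

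## 1 Introduction

Online anticipatory algorithms are a standard approach to multistage stochastic integer programs that are too large to solve exactly. Their applications include packet scheduling [Chang *et al.*, 2000], reservation systems, and vehicle routing. At each of the $T$ stages, they draw $m$ scenarios, compute the offline value of every decision in every scenario, and take the decision with the best average. [Mercier and Van Hentenryck, 2007] bounded their expected global loss with respect to a clairvoyant by
$$EGL\le GAG+O(e^{-Km}).$$
Here the $GAG$ adds up the smallest expected local losses along the worst sequence of decisions, and $K$ depends on the instance.

Later work refined this analysis. [Vera and Banerjee, 2021] sum local losses along the trajectory of the algorithm and obtain constant losses for packing and matching problems. [Sinclair *et al.*, 2023] compare the algorithm with the optimal policy, using only the states it visits. For resource allocation, [Besbes *et al.*, 2022, Theorem 3] show that it inherits the uniform local-loss bounds of any other policy, up to an error of order $Tm^{-1/r}$ for $r>2$.

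No analysis, however, can remove a weakness of the algorithm itself. Consider a hotel with one room, falling prices, and a small chance that a very valuable customer comes on the last day. Each day, waiting loses a little less than selling, so the algorithm waits. It thus pays $T$ times to avoid a loss that it could suffer only once.

This paper shows that such repeated payments can be avoided in the general model, without lookahead and without knowing which losses can recur. For $n$ decisions and local losses at most $L$, the main result is an algorithm satisfying
$$EGL\le\big(1+(n-1)\theta\big)\left(\sqrt{NAG_\theta}+\sqrt{6TL\ln n/m}\right)^2,\qquad NAG_\theta\le GAG.$$
On some problems it loses $O(1)$ with polynomially many scenarios, while the original algorithm loses $\Omega(T)$ for every $m$. Moreover, when $n$, $L$, and the gap are bounded, a constant sampling error requires only $m=O(T)$, whereas the bound of Besbes *et al.* requires more than $T^2$.

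Several ingredients come from other areas. Choosing options with probabilities inversely proportional to their costs is the idea of the Harmonic algorithm [Raghavan and Snir, 1994]. For $\theta=1$, our potential argument adapts the one given for covering problems by [Koufogiannakis and Young, 2013]. Giving extra weight to the greedy option resembles the bandit rules of [Abe and Long, 1999; Foster and Krishnamurthy, 2021], and our sampling loop is a win-stay, lose-shift rule [Robbins, 1952].

Section 2 presents the algorithm and Section 3 proves the main theorem. Section 4 gives a method for bounding the net gap and applies it to two problems. Section 5 treats inexact distributions, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Model and Algorithm

We use the model of [Mercier and Van Hentenryck, 2007]. A *scenario* $\xi=\xi_{1..T}$ takes finitely many values, and $\xi_1$ is deterministic. The observations $\xi_t$ may be arbitrarily dependent but are not influenced by the decisions. In *state* $s_t=(x_{1..t-1},\xi_{1..t})$, a decision $x_t$ is chosen from a non-empty set $\mathcal X(s_t)\subseteq X$, where $n=|X|\ge2$. The utility is $f(x,\xi)$. A decision process is *non-anticipative* if $x_t$ depends only on $\xi_{1..t}$ and on randomness independent of $\xi$.

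Let $\mathcal O(s_t,x,\xi)$ be the best utility attainable in scenario $\xi$ after taking $x$ in $s_t$, and let $\mathcal O(s_t,\xi)=\max_x\mathcal O(s_t,x,\xi)$. The *local loss*, its expectation, and the *anticipatory gap* of a state are
$$\ell(s,x,\xi)=\mathcal O(s,\xi)-\mathcal O(s,x,\xi),\qquad \Delta(s,x)=\mathbb E[\ell(s,x,\xi)\mid s],\qquad \Delta_g(s)=\min_x\Delta(s,x).$$
All extrema range over feasible decisions. The global quantities are
$$EGL=\mathbb E[\mathcal O(s_1,\xi)-f(x,\xi)],\qquad GAG=\mathbb E\Big[\max_{x_{1..T}}\sum_{t=1}^T\Delta_g(s_t)\Big].$$
The expected value of perfect information, $EVPI$, is the least $EGL$ of a non-anticipative process.

Let $L>0$ be a known upper bound on $\ell$, and let $F\ge L$ be an upper bound on $\mathcal O(s_1,\xi)-f(x,\xi)$. If $|f|\le F_{max}$, both may be taken to be $2F_{max}$. For a function $V$ on states, we write $V(s_t,x)=\mathbb E[V(s_{t+1})\mid s_t,\,x_t=x]$, with $V=0$ after stage $T$.

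The algorithm has parameters $m\ge1$ and $\theta\in[0,1]$. Its scenarios are drawn independently, conditionally on $\xi_{1..t}$.

**Function** `ChallengeDecision`$(s_t)$

1. Draw $\xi^1,\dots,\xi^m$ and let $\hat x$ maximize $\sum_i\mathcal O(s_t,x,\xi^i)$.
2. Give weight $1$ to $\hat x$ and weight $\theta$ to each other feasible decision. Normalize the weights to a distribution $\mu$ and draw an *incumbent* $y\sim\mu$.
3. Repeat $m$ times the following *challenge*: draw a new scenario $\xi'$ and, with probability $\ell(s_t,y,\xi')/L$, redraw $y\sim\mu$.
4. Return $x_t=y$.

Step 1 is the original algorithm, `MakeDecision`, and for $\theta=0$ the output is $\hat x$. Step 3 adds $2m$ optimizations to the at most $nm$ of step 1. Throughout the paper,
$$a=a_\theta=1+(n-1)\theta,\qquad B=\frac{TL\ln n}{m}.$$
Observe that $\mu(\hat x)\ge1/a$ and that $\mu(x)\ge\theta/a$ for every feasible $x$.

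## 3 Analysis of the Randomized Algorithm

We study the losses incurred at one stage, and then pay for them with a potential function.

### 3.1 Local Losses and Sampling

The first lemma is due to [Mercier and Van Hentenryck, 2007].

**Lemma 1 (Sum of Local Losses)** *Every feasible decision sequence satisfies $\sum_t\ell(s_t,x_t,\xi)=\mathcal O(s_1,\xi)-f(x,\xi)$. For a non-anticipative process, $EGL=\sum_t\mathbb E[\Delta(s_t,x_t)]$.*

**Proof.** The value $\mathcal O(s_t,x_t,\xi)$ equals $\mathcal O(s_{t+1},\xi)$ for $t<T$ and $f(x,\xi)$ for $t=T$, so the sum telescopes. For the second claim, condition term $t$ on $(s_t,x_t)$. □

Step 1 minimizes the empirical local loss. We control it with a relative deviation bound, of a type familiar in learning theory [Boucheron *et al.*, 2005].

**Lemma 2 (Selection Error)** *Consider at most $k$ options, where $k\ge2$, and $m$ i.i.d. loss vectors with entries in $[0,L]$ and mean $d$. Let $\hat x$ minimize the empirical loss, let $d_*=\min_xd(x)$, and let $Z=(\sqrt{d(\hat x)}-\sqrt{d_*})^2$. Then, for $z>0$,*
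$$\mathbb P(Z\ge z)\le(k-1)e^{-mz/L},\qquad \mathbb E[Z]\le\frac{L(1+\ln(k-1))}{m}.$$

**Proof.** Scale so that $L=1$. For $r\ge1$ and $u,v\in[0,1]$,
$$r^{u-v}\le1+(r-1)u+(1/r-1)v,$$
because the left side is convex in $(u,v)$ and the inequality holds at the four corners. Apply this with $u$ the loss of a fixed best option and $v$ the loss of an option $x$ such that $d(x)>d_*$. If $\hat x=x$, the sum of $u-v$ over the sample is non-negative. Markov's inequality with $r=\sqrt{d(x)/d_*}$, or $r\to\infty$ if $d_*=0$, gives
$$\mathbb P(\hat x=x)\le\Big(1-\big(\sqrt{d(x)}-\sqrt{d_*}\big)^2\Big)^m.$$
A union bound proves the first claim. Integrating $\min\{1,(k-1)e^{-mz}\}$ over $z>0$ proves the second. □

### 3.2 The Effect of the Challenges

The challenges ensure that a decision with a small expected loss has a correspondingly large probability of being taken.

**Lemma 3 (Balance)** *Fix $s$ and $\hat x$. Let $p$ be the distribution of the returned decision and $A=\sum_xp(x)\Delta(s,x)$. Then every feasible $x$ satisfies*
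$$\mu(x)A\le p(x)\Big(\Delta(s,x)+\frac Lm\,e^{-m\Delta(s,x)/(2L)}\Big).$$

**Proof.** We may restrict attention to the support of $\mu$. Let $q(x)=\Delta(s,x)/L$, let $p_k$ be the distribution of the incumbent after $k$ challenges, and let $r_k=\sum_xp_k(x)q(x)$. Then $p_0=\mu$, $A=Lr_m$, and
$$p_{k+1}(x)=(1-q(x))\,p_k(x)+\mu(x)\,r_k.\tag{1}$$

We first check that $r_k$ is non-increasing, a known type of monotonicity for renewal processes [Brown, 1980]. In $L^2(\mu)$, let $Q$ be multiplication by $q$, let $\Pi$ be the orthogonal projection onto functions of mean zero, and let $h_k=qp_k/\mu$. Then $h_0=Q\mathbf 1$ and $r_k=\langle\mathbf 1,h_k\rangle$, and (1) gives $h_{k+1}=h_k-Q\Pi h_k$. Hence
$$r_k-r_{k+1}=\langle\Pi h_0,\Pi h_k\rangle=\langle\Pi h_0,(I-\Pi Q\Pi)^k\,\Pi h_0\rangle\ge0,$$
since $0\le q\le1$ makes $I-\Pi Q\Pi$ positive semidefinite.

Unrolling (1) and using $1\ge r_0\ge\dots\ge r_m$, we obtain
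$$p(x)\ge\mu(x)\,r_m\sum_{j=0}^m(1-q(x))^j.$$
If $q(x)=0$, the sum is $m+1$ and the claim follows. Otherwise, writing $q$ for $q(x)$, the reciprocal of the sum is at most
$$\frac q{1-e^{-mq}}=q+\frac q{e^{mq}-1}\le q+\frac{e^{-mq/2}}m,$$
because $e^u-1\ge ue^{u/2}$ for $u\ge0$. □

### 3.3 The Net Anticipatory Gap

The $GAG$ charges for a decision even when that decision removes future gaps. The net gap deducts a fraction $\theta$ of what is removed.

**Definition 1** *Define $N_\theta$ backward in time by*
$$M(s)=\max_xN_\theta(s,x),\qquad N_\theta(s)=M(s)+\min_x\Big(\Delta(s,x)-\theta\big(M(s)-N_\theta(s,x)\big)\Big)^+.$$
*The* net anticipatory gap *of the problem is $NAG_\theta=N_\theta(s_1)$.*

This quantity does not depend on any algorithm. An equivalent recursion is
$$N_\theta(s)=\max\Big\{M(s),\ \min_x\big[\Delta(s,x)+\theta N_\theta(s,x)+(1-\theta)M(s)\big]\Big\}.\tag{2}$$
For $\theta=1$ and unit losses on a binary tree, this is the recursion of the Horton–Strahler number.

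**Lemma 4 (Order of the Gaps)** *$NAG_\theta$ is non-increasing in $\theta$, and $EVPI\le NAG_1\le NAG_0\le GAG$.*

**Proof.** The right side of (2) is non-decreasing in each $N_\theta(s,x)$. For fixed values of these, it is non-increasing in $\theta$. Backward induction gives the first claim.

By Lemma 1 and dynamic programming, $EVPI=\eta(s_1)$, where $\eta(s)=\min_x[\Delta(s,x)+\eta(s,x)]$. Induction in (2) then gives $\eta\le N_1$. Finally, $N_0(s)=\Delta_g(s)+\max_xN_0(s,x)$. Thus $NAG_0$ is the maximum of $\mathbb E[\sum_t\Delta_g(s_t)]$ over non-anticipative processes, which is at most the $GAG$. □

The next lemma shows that the decrease of $N_\theta$ pays for a balanced decision.

**Lemma 5 (One Stage)** *Let $p$ be a distribution on $\mathcal X(s)$, and set*
$$A=\sum_xp(x)\Delta(s,x),\qquad D=N_\theta(s)-\sum_xp(x)N_\theta(s,x)\ge0.$$
*Suppose that, for some $c\ge1$, $\lambda>0$, and $\nu\ge0$,*
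$$A/a\le c\,(\Delta_g(s)+\lambda)+\nu,\tag{3}$$
$$\theta A/a\le p(x)\,(\Delta(s,x)+\lambda)\quad\text{for all feasible }x.\tag{4}$$
*Then $A/a\le c\,(D+\lambda)+\nu$.*

**Proof.** Let $x^\star$ attain the minimum in Definition 1, and let $d=M(s)-N_\theta(s,x^\star)\ge0$. Since $N_\theta(s,x)\le M(s)$ for all $x$,
$$D\ge(\Delta(s,x^\star)-\theta d)^++p(x^\star)\,d.$$
Put $b=\Delta(s,x^\star)+\lambda$ and $u=\min\{1,\theta d/b\}$. By (4), $uA/a\le p(x^\star)d$. By (3),
$$(1-u)A/a\le c\,(b-\theta d)^++\nu\le c\big((\Delta(s,x^\star)-\theta d)^++\lambda\big)+\nu.$$
Add these two bounds and use $c\ge1$. □

### 3.4 The Performance Guarantee

Let $\kappa$ be the smallest positive number of the form $\Delta(s,x)/L$ or $(\sqrt{\Delta(s,x)}-\sqrt{\Delta_g(s)})^2/L$, with $\kappa=1$ if there is none.

**Theorem 1** *For every $\theta\in[0,1]$ and $m\ge1$, the expected global loss of* `ChallengeDecision` *satisfies both*
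$$EGL\le a_\theta\Big(\sqrt{NAG_\theta}+\sqrt{6B}\Big)^2\tag{5}$$
*and*
$$EGL\le a_\theta\,NAG_\theta+2nTL\,e^{-\kappa m/(2a_\theta)}.\tag{6}$$

**Proof.** Fix a state $s$. Let $p$ be the distribution of the returned decision, averaged over $\hat x$, and put $\lambda=L/m$. Averaging Lemma 3 and using $\mu(x)\ge\theta/a$ gives (4). Lemma 3 applied to $\hat x$, with $\mu(\hat x)\ge1/a$, gives $A/a\le\mathbb E[\Delta(s,\hat x)]+\lambda$.

Let $k=1+\ln(n-1)$ and $\tau>0$. Since $\Delta(s,\hat x)=(\sqrt{\Delta_g(s)}+\sqrt Z)^2$, Lemma 2 yields
$$\mathbb E[\Delta(s,\hat x)]\le(1+\tau)\Delta_g(s)+(1+1/\tau)k\lambda.$$
So (3) holds with $c=1+\tau$ and $\nu=(1+1/\tau)k\lambda$.

Apply Lemma 5 at every stage. The expectations of the terms $D$ telescope to $NAG_\theta$, and Lemma 1 gives
$$EGL/a\le(1+\tau)(NAG_\theta+T\lambda)+(1+1/\tau)kT\lambda.$$
The infimum over $\tau$ is
$$\Big(\sqrt{NAG_\theta+T\lambda}+\sqrt{kT\lambda}\Big)^2\le\Big(\sqrt{NAG_\theta}+(1+\sqrt k)\sqrt{T\lambda}\Big)^2.$$
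As $(1+\sqrt k)^2\le4+2\ln(n-1)\le6\ln n$, this proves (5).

For (6), define $p$, $A$, and $D$ conditionally on both $s$ and $\hat x$. There are three cases.

- If $\Delta(s,\hat x)>\Delta_g(s)$, we use $A\le L$. By Lemma 2, this case has probability at most $(n-1)e^{-\kappa m}$.
- If $\Delta(s,\hat x)=\Delta_g(s)>0$, all expected local losses at $s$ are at least $\kappa L$. Lemma 3 gives (3) and (4) with $c=1$, $\nu=0$, and $\lambda=Le^{-\kappa m/2}$. Hence $A\le aD+aLe^{-\kappa m/2}$.
- If $\Delta(s,\hat x)=0$, each challenge replaces an incumbent of positive expected loss by $\hat x$ with probability at least $\kappa/a$. An incumbent of zero expected loss is never redrawn. Hence $A\le Le^{-\kappa m/a}$.

Since $D\ge0$ and $1\le a\le n$, we get $\mathbb E[A]\le a\,\mathbb E[D]+2nLe^{-\kappa m/(2a)}$. Summing over the stages proves (6). □

For $\theta=0$, inequality (6) recovers the theorem of [Mercier and Van Hentenryck, 2007], with a different exponent. A change is necessary, because their $K$ comes from a normal approximation that fails in the tails. Suppose that one of two decisions earns 1 and the other earns 0, and that the first wins with probability $0.99$. Their formula gives $K=0.98^2/(2\cdot0.0396)>12$. Yet all $m$ scenarios are misleading with probability $100^{-m}$, so $EGL-GAG\ge0.98\,e^{-4.61m}$.

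The parameter $\theta$ can be chosen by simulation.

**Corollary 1** *Before the first stage, run the algorithm with each $\theta\in\{0,1/J,\dots,1\}$ on $R$ sampled scenarios, and keep the value with the best average utility. If $EGL_\theta$ denotes the loss for a fixed $\theta$, the resulting algorithm satisfies*
$$\sqrt{EGL}\le\min_{0\le j\le J}\sqrt{EGL_{j/J}}+\sqrt{F(1+\ln J)/R}.$$
*In particular, with $m$, $J$, and $R$ polynomial in $T$, $n$, and $F/\varepsilon$,*
$$EGL\le\inf_{\theta\in[0,1]}a_\theta NAG_\theta+\varepsilon\le\min\{GAG,\ n\,NAG_1\}+\varepsilon.$$

**Proof.** Apply Lemma 2 to the $J+1$ global losses, which lie in $[0,F]$, and use the triangle inequality in $L^2$. For the second claim, round any $\theta$ up to the grid. This adds at most $n/J$ to $a_\theta$ and does not increase $NAG_\theta$, which is at most $TF$. Conclude with (5). □

Since the grid contains 0, the tuned algorithm also inherits every bound known for `MakeDecision`, up to an error that vanishes as $R$ grows.

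## 4 Bounding the Net Anticipatory Gap

This section shows how to bound $NAG_\theta$ without solving its recursion, and that the improvement over the $GAG$ can be of order $T$.

### 4.1 A Charging Argument

Split the local loss of any reference policy into two parts. The first is charged at every stage, as in the $GAG$. The second is charged only when the reference decision is actually taken.

**Theorem 2** *Let $\theta>0$. For each state, let $\rho(s)\in\mathcal X(s)$ and $\alpha(s),\beta(s)\ge0$ satisfy $\Delta(s,\rho(s))\le\alpha(s)+\beta(s)$. Then*
$$NAG_\theta\le\max_y\ \mathbb E\Big[\sum_{t=1}^T\Big(\alpha(s_t)+\frac{\beta(s_t)}\theta\,\mathbf 1[y_t=\rho(s_t)]\Big)\Big],$$
*where $y$ ranges over non-anticipative processes and $s_t$ is the state of $y$.*

**Proof.** The right side is $V(s_1)$, where
$$V(s)=\alpha(s)+\max_x\big\{\theta^{-1}\beta(s)\mathbf 1[x=\rho(s)]+V(s,x)\big\}.$$
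With $M'=\max_xV(s,x)$, we have $V(s)\ge\alpha(s)+M'$ and $V(s)\ge\alpha(s)+\beta(s)/\theta+V(s,\rho(s))$. Averaging with weights $1-\theta$ and $\theta$ gives
$$V(s)\ge\Delta(s,\rho(s))+\theta V(s,\rho(s))+(1-\theta)M'.$$
As also $V(s)\ge M'$, backward induction in (2) shows that $N_\theta\le V$. □

### 4.2 Two Applications

**Reservations.** There is one room. At each stage $t<T$, a request of value $T-t$ must be accepted or rejected. The last request has value $3T$ with probability $1/T$, and value 0 otherwise. We may take $L=F=3T$. While the room is free and $t<T$,
$$\Delta(s_t,\text{accept})=2+t/T,\qquad\Delta(s_t,\text{reject})=1-1/T.$$
Hence $GAG=(T-1)^2/T$. For $m\ge T^2$, Lemma 2 shows that `MakeDecision` accepts before stage $T$ with probability at most $Te^{-T/18}$, so its loss is $(1-o(1))T$.

Now let $\rho$ accept whenever possible, with $\alpha=0$ and $\beta(s)=\Delta(s,\rho(s))$. The room is sold at most once, so $NAG_\theta\le3/\theta$. By (5), `ChallengeDecision` loses $O(1)$ with $\theta=1$ and $m=T^2$.

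A small extension also defeats the other usual choices. Add a first stage with an independent gamble: one decision costs 1, and the other costs $T^3$ with probability $T^{-2}$ and nothing otherwise. For $m\le T^2$, `MakeDecision` takes the risky decision with probability at least $1/4$. It therefore loses $\Omega(T)$ *for every* $m$. So does the rule that takes the decision most likely to be offline optimal [Bent and Van Hentenryck, 2004; Vera and Banerjee, 2021]. In contrast, charging the safe decision to $\alpha$ gives $NAG_1\le4$, and `ChallengeDecision` loses $O(1)$ with $\theta=1$, $L=T^3$, and $m=T^4$.

**Renting or buying.** A machine is needed on each day of a season. It can be rented for 1 per day or bought for an integer price $b$. The season ends after each day with probability $4/b^2$ and lasts at most $T=b^2$ days. If $S$ days of the season remain, including the current one, the local losses of renting and buying are $\mathbf 1[S>b]$ and $(b-S)^+$.

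While more than $b$ stages remain, and for large $b$,
$$\Delta(s,\text{rent})<1<\Delta(s,\text{buy})=\sum_{j=1}^{b-1}\big(1-(1-4/b^2)^j\big)<2.$$
In the last $b$ stages, only renting has zero expected loss. As $m\to\infty$, `MakeDecision` never buys and loses at least $(T-b)(1-4/T)^T=\Omega(T)$. Let $\rho$ buy except in the last $b$ stages, with $\alpha=0$ and $\beta(s)=\Delta(s,\rho(s))$. Theorem 2 gives $NAG_\theta\le2/\theta$.

## 5 Approximating the Distribution

The $GAG$ is fragile. In the basic reservation example, deleting an event of probability $\delta=1/T$ makes the problem deterministic, and so lowers the $GAG$ by an amount of order $TF\delta$. The net gap charges for such an event only once.

**Theorem 3** *Let $P$ and $P'$ be scenario distributions at total variation distance $\delta$, with the same utility and feasible sets, and with $L$ and $F$ valid for both. For $\theta>0$,*
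$$NAG_\theta(P)\le GAG(P')+F\delta/\theta.$$

**Proof.** Let $\rho(s)$ minimize the expected local loss under $P'$, and be arbitrary after histories of $P'$-probability zero. On the support of $P$, let $w=\min\{1,P'/P\}$. Then $wP\le P'$ and $\mathbb E_P[1-w]=\delta$. Apply Theorem 2 with
$$\alpha(s)=\mathbb E_P[w\,\ell(s,\rho(s),\xi)\mid s],\qquad\beta(s)=\mathbb E_P[(1-w)\,\ell(s,\rho(s),\xi)\mid s].$$
For a non-anticipative $y$, extended arbitrarily to all histories,
$$\mathbb E_P\sum_t\alpha(s_t)=\mathbb E_P\Big[w\sum_t\ell(s_t,\rho(s_t),\xi)\Big]\le\mathbb E_{P'}\sum_t\ell(s_t,\rho(s_t),\xi)\le GAG(P').$$
The remaining charges are losses that $y$ actually incurs. By Lemma 1,
$$\mathbb E_P\sum_t\beta(s_t)\mathbf 1[y_t=\rho(s_t)]\le\mathbb E_P\Big[(1-w)\sum_t\ell(s_t,y_t,\xi)\Big]\le F\delta.\qquad\square$$

It therefore suffices that the $GAG$ be small after conditioning away a rare event, such as a high penalty. The theorem also covers an inaccurate sampler.

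**Corollary 2** *Suppose the true distribution is $P'$, while the algorithm samples from $P$ and acts arbitrarily after histories of $P$-probability zero. Then*
$$EGL\le a_\theta\Big(\sqrt{GAG(P')+F\delta/\theta}+\sqrt{6B}\Big)^2+F\delta.$$

**Proof.** Theorems 1 and 3 bound the loss under $P$. The loss given $\xi$ lies in $[0,F]$, so replacing $P$ by $P'$ changes its expectation by at most $F\delta$. □

For $\theta=\varepsilon/(n-1)$ with $\varepsilon\in(0,1]$, and $m\to\infty$, the bound is $(1+\varepsilon)\,GAG(P')+O(nF\delta/\varepsilon)$. `MakeDecision` has no such guarantee. If the valuable customer of Section 4.2 exists only in the sampler, it loses $T-1$ as $m\to\infty$, although $GAG(P')=0$ and $F\delta=3$.

## 6 Optimality of the Guarantee

This section shows that the two parts of (5) are tight, even among algorithms that are not anticipatory.

### 6.1 The Leading Factor

The next theorem allows queries at hypothetical states and scenarios, and so covers lookahead, rollouts, and tree search.

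**Theorem 4** *Fix $n\ge2$, $\theta\in(0,1]$, and $0<a'<a_\theta$. There are constants $c,L>0$ such that the following holds for large $T$. Consider any randomized online algorithm that knows the distribution and the feasible sets, and accesses $f$ only through at most $e^{cT}$ evaluations of $\mathcal O$. On some problem with local losses at most $L$, its loss satisfies $EGL\ge\max\{cT,\ a'NAG_\theta\}$.*

**Proof.** Choose $H\ge1$ and $\varepsilon>0$ such that $\gamma=(1+1/H)/a+\varepsilon<1/a'$. Let $C=T-1$ and $W=\gamma(C+H)$. All decisions in $X=\{0,\dots,n-1\}$ are always feasible, and $\xi_2,\dots,\xi_T$ are independent and uniform on $X$.

*The problems.* Decisions have *prices* $h(0)=1$ and $h(x)=H$ for $x\ne0$. Given a hidden $z\in X^C$, the *progress* of $x$ at stage $t\le C$ is
$$g_t(x)=\mathbf 1[z_t=0]+(H/\theta)\,\mathbf 1[x=z_t\ne0].$$
A stage $t\le C$ is *open* if $\sum_{u<t}h(x_u)<C$. It is *active* if, in addition, $\sum_{u<t}g_u(x_u)<W$. Both kinds of stages form initial segments, and the total price of the open stages lies in $[C,C+H)$. Define
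$$f_z(x,\xi)=-\sum_{t\text{ active}}h(x_t)\,\mathbf 1[\xi_{t+1}=x_t],$$
and define $f_\circ$ by the same sum over the open stages.

A clairvoyant avoids all future penalties, so an offline value is the part of the sum due to the decisions already fixed. Local losses are thus at most $L=H$. Under $f_z$, $\Delta(s_t,x)$ equals $h(x)/n$ at active stages and 0 elsewhere.

*The net gap.* Apply Theorem 2 with $\rho(s_t)=z_t$ for $t\le C$. Assign its expected local loss to $\alpha$ if $z_t=0$, and to $\beta$ otherwise. The charge at an active stage is then $g_t(y_t)/n$. Hence, for every $z$,
$$NAG_\theta\le(W+H/\theta)/n.$$

*The loss.* Draw the $z_t$ independently, with probability $1/a$ for 0 and $\theta/a$ for each other value. Then $\mathbb E[g_t(x)]\le(1+1/H)h(x)/a$ for every $x$. Call a decision sequence *lucky* if its total progress over the open stages is at least $W$. For a fixed sequence, this total is a sum of at most $C$ independent terms in $[0,H/\theta]$, with mean at most $W-\varepsilon C$. By Hoeffding's inequality, the sequence is lucky with probability at most $e^{-c_0C}$, where $c_0=2\varepsilon^2\theta^2/H^2$.

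Run the algorithm on $f_\circ$. Its expected loss is at least $C/n$, and its loss never exceeds $C+H$. Complete each queried decision prefix with zeros. These sequences, and the one the algorithm plays, are independent of $z$. If none is lucky, the run on $f_z$ with the same randomness has the same answers, decisions, and loss. Some $z$ therefore satisfies
$$EGL\ge C/n-(C+H)(e^{cT}+1)e^{-c_0C}.$$
For $c<\min\{c_0,1/n\}$, this is $C/n-o(1)$, which exceeds $cT$ for large $T$. Its ratio to the bound on $NAG_\theta$ tends to $1/\gamma>a'$. □

### 6.2 The Sampling Error

For $\theta=0$ and $GAG\le G$, inequality (5) gives $EGL\le GAG+6(\sqrt{GB}+B)$. This is optimal up to the constant.

**Theorem 5** *Let $n,T\ge2$, $m\ge\ln n$, and $0\le G\le TL/4$. Consider any online algorithm that knows $f$ and accesses the distribution only by drawing at most $m$ scenarios per stage, each conditioned on a history of its choice. There is a problem with local losses at most $L$ and $EVPI=GAG\le G$ on which*
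$$EGL\ge GAG+(\sqrt{GB}+B)/110.$$

**Proof.** Let $\gamma=G/(TL)$, $\omega=\ln n/(4m)$, and $\varepsilon=\max\{\omega,\sqrt{\gamma\omega}\}$. Then $\gamma+\varepsilon\le1/2$ and $\varepsilon^2\le\omega(\gamma+\varepsilon)$.

For $t\ge2$, the observation $\xi_t$ consists of a fresh uniform label $u_t\in\{1,\dots,U\}$ and a penalty vector $v_t\in\{0,1\}^X$. Set $u_1=1$. The distribution is specified by a hidden table $z(t,u)$, whose entries we draw independently and uniformly from $X$. Given the past, the coordinates of $v_{t+1}$ are independent, with mean $\gamma$ at $z(t,u_t)$ and $\gamma+\varepsilon$ elsewhere. All decisions are feasible and $f=-L\sum_{t<T}v_{t+1}(x_t)$.

Decisions do not affect later local losses, so $EVPI=GAG\le TL\gamma=G$. At a stage $t<T$, every decision other than $z(t,u_t)$ has expected local loss $\Delta_g(s_t)+L\varepsilon$.

Fix $t<T$. Each scenario drawn at an earlier stage uses at most one entry in row $t$ of the table. With probability at least $1-mT/U$, the entry $z(t,u_t)$ has not been used. In that case, it is uniform given the earlier data and the rest of the table. Reveal the rest of the table to the algorithm. The scenarios of stage $t$ can then be generated from $m$ independent copies of $v_{t+1}$.

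Let $P_j$ be the law of these copies when $z(t,u_t)=j$, and let $P_\circ$ be their law when all means are $\gamma+\varepsilon$. We have
$$\mathbb E_\circ\Big[\Big(\frac{dP_j}{dP_\circ}\Big)^2\Big]=\Big(1+\frac{\varepsilon^2}{(\gamma+\varepsilon)(1-\gamma-\varepsilon)}\Big)^m\le e^{2m\omega}=\sqrt n.$$
Two applications of the Cauchy–Schwarz inequality give
$$\frac1n\sum_jP_j(x_t=j)\le\frac{n^{1/4}}n\sum_j\sqrt{P_\circ(x_t=j)}\le n^{-1/4}<0.841.$$
For large $U$, the algorithm thus errs with probability at least $0.15$ at each stage $t<T$. For some table,
$$EGL-GAG\ge0.15\,(T-1)L\varepsilon\ge0.0375\,\big(B/4+\sqrt{GB}/2\big),$$
which implies the claim. □

## 7 Conclusion and Open Questions

This paper showed that the global anticipatory gap can be replaced by a net gap, which is never larger, is sometimes smaller by a factor of order $T$, and is not inflated by rare events. The algorithm achieving it adds a short randomized loop to the usual one. Its leading factor is optimal among algorithms making subexponentially many offline evaluations, and the analysis determines the worst-case sampling error of the original algorithm up to a constant.

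Three questions remain. First, the net gap equals the $GAG$ when decisions have no effect on later gaps, and we have not measured the gain on practical instances. Second, the analysis uses exact offline values, whereas implementations often approximate them. Third, Theorem 4 treats the offline solver as a black box, so problems with more structure may admit a factor that does not grow with $n$.

## References

[Abe and Long, 1999] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML'99*, 1999.

[Bent and Van Hentenryck, 2004] R. Bent and P. Van Hentenryck. The value of consensus in online stochastic scheduling. In *ICAPS'04*, 2004.

[Besbes *et al.*, 2022] O. Besbes, Y. Kanoria, and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

[Boucheron *et al.*, 2005] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

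[Brown, 1980] M. Brown. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. *Annals of Probability*, 8(2), 1980.

[Chang *et al.*, 2000] H. Chang, R. Givan, and E. Chong. Online scheduling via sampling. In *AIPS'00*, 2000.

[Foster and Krishnamurthy, 2021] D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In *NeurIPS'21*, 2021.

[Koufogiannakis and Young, 2013] C. Koufogiannakis and N. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica*, 66(1), 2013.

[Mercier and Van Hentenryck, 2007] L. Mercier and P. Van Hentenryck. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In *IJCAI'07*, 2007.

[Raghavan and Snir, 1994] P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 38(6), 1994.

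[Robbins, 1952] H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 58(5), 1952.

[Sinclair *et al.*, 2023] S. Sinclair, F. Frujeri, C.-A. Cheng, L. Marshall, H. Barbalho, J. Li, J. Neville, I. Menache, and A. Swaminathan. Hindsight learning for MDPs with exogenous inputs. In *ICML'23*, 2023.

[Vera and Banerjee, 2021] A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3), 2021.
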